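# Dual Path Following With a Locked Arm: Existence, Number and Stability of Regular Laps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual path following requires the center of mass of an aerial manipulator to stay on one path and its end effector on another. The existing solution uses three arm joints. This paper asks what can be done with none. For closed paths and a rigid tool off the thrust axis, we give a normal form, valid outside an explicit singular set, in which the two paths dictate the speed. A periodic motion that never stops and avoids this set is called a regular lap. If its Floquet exponent is nonzero, it is exponentially stable in exactly one direction of travel, and no feedback that keeps the path-following manifold invariant stabilizes the other. If the vehicle path is curved somewhere in plan view and the tool is not perpendicular to the thrust, each way of pairing the points of the paths carries at most two regular laps. This bound is sharp. If the chord between paired points makes an angle below 45° with the vehicle path, every lap time is obtained with exactly one tool angle, apart from exceptions caused by free fall. Finally, under a slope condition and an embedding condition, we construct a vehicle path that makes a given end-effector path stably flyable at low speed.

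## I. Introduction

A multirotor that inspects a tank or a pipe may have to move a tool along one closed route while its airframe keeps to another. Tariq and Akhtar [1] formalize this task as *dual path following*. They solve it by transverse feedback linearization (TFL) [2] for a quadrotor with a three-joint arm. Four of their seven outputs describe the paths. The other three assign two speeds and a heading.

A quadrotor has four inputs of its own. In this work we therefore ask whether the arm needs to move at all. The question matters when a rigid boom replaces the arm to save weight, or when the joints are braked after a fault. Counting inputs does not answer it. Once the paths have used all four, nothing is left to regulate the speed, so the vehicle could stall, turn back or accelerate without bound.

TFL controllers for a quadrotor on a single path keep an input for the speed [3]–[5]. For a rigid tool, [6] studies the internal dynamics that arise when only the tip is controlled. In [7], a body axis is pointed at a fixed target at constant altitude. Neither work prescribes two paths.

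The closest dynamical results concern virtual holonomic constraints. Consolini and Maggiore [8] show that a geometric constraint can by itself create a stable periodic speed; see also [9]. Their systems have one degree of underactuation. The reduced equation is then affine in the squared speed and has at most one isolated periodic profile. Our system has two degrees of underactuation, and its reduced equation is nonlinear and implicit, with up to two branches.

We borrow three ideas. The squared speed is the usual variable for exposing convexity in path parameterization [10]. A scalar periodic equation with a strictly convex right-hand side has at most two periodic solutions [11], and our comparison identity extends that reasoning across both branches and their singular points. Tuning one parameter to close an orbit is the method of [8, Prop. 3.3]. We know of no earlier study of dual path following with a locked arm. Our contributions are as follows.

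1. We give the normal form and its singular set, and show that a regular lap with nonzero exponent is stable in exactly one direction (Propositions 1 and 3, Theorem 5).
2. Under two nondegeneracy conditions, we prove the sharp bound of two regular laps per pairing (Theorem 7).
3. Under the 45° condition, we prove that each lap time, outside an explicitly bounded exceptional set, corresponds to exactly one tool angle (Theorem 8).
4. Under slope and embedding conditions, we construct stable slow laps on a given end-effector path. To leading order, their exponent is proportional to the bending energy of its plan view (Theorem 9).

We also show that, away from singular states, one free joint restores control of the speed and a second restores the heading (Proposition 4).

*Notation:* The standard basis is $e_1,e_2,e_3$, with $e_3$ pointing up. Dots denote time derivatives and primes denote derivatives along a path. The *plan view* of a curve is its horizontal projection. Smooth means $C^\infty$.

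## II. Preliminaries

### A. Relative Degree and Orbital Stability

We use two standard facts. First, if an output $y$ of $\dot x=F(x)+G(x)u$ has vector relative degree $\{r_i\}$, then the functions $L_F^ky_i$, $0\le k<r_i$, have independent differentials [12, Sec. 5.1]. Second, a periodic orbit is exponentially orbitally stable if its nontrivial Floquet multipliers lie inside the unit circle, and unstable if one lies outside.

### B. Model With a Locked Arm

With the joints fixed, the model of [1] is the rigid body

$$
m\ddot p_c=u_tRe_3-mge_3,\qquad \dot R=R\hat\omega,\qquad J\dot\omega=\tau+u_t\,e_3\times r_c-\omega\times J\omega. \tag{1}
$$

Here $p_c$ is the center of mass, $r_c$ its constant position in the body frame, $J$ the inertia, $u_t$ the thrust and $\tau$ the moment. As in [1], there is no drag.

The end effector is at $p_e=p_c+R\rho$, where $\rho$ is constant and not parallel to $e_3$. We choose the first body axis so that

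$$
p_e=p_c+rn,\qquad n=\cos\theta\,b+\sin\theta\,h,\qquad b:=Re_3,\quad h:=Re_1 . \tag{2}
$$

We call $r>0$ the *tool length* and $\theta\in(0,\pi)$ the *tool angle*.

Two integrators on the thrust give the 14-dimensional state $x=(p_c,\dot p_c,R,\omega,u_t,\dot u_t)$ and the input $u=(u_d,\tau)\in\mathbb R^4$, where $u_d=\ddot u_t$. We write this system as $\dot x=F(x)+G(x)u$.

## III. Problem Formulation

Let the vehicle path $\gamma_c$ and the end-effector path $\gamma_e$ be smooth closed embedded curves. On a tubular neighborhood $U_j$, each $\gamma_j$ is the zero set of a submersion $\varphi_j:U_j\to\mathbb R^2$. The vector $t_j:=\nabla\varphi_{j,1}\times\nabla\varphi_{j,2}$ is tangent to $\gamma_j$.

Let $\sigma_c(s)$ parameterize $\gamma_c$ by arc length, and set $T:=\sigma_c'$ and $K:=\sigma_c''$. We scale $\varphi_c$ so that $t_c=T$ on $\gamma_c$.

A *flight* is a smooth solution of (1) with $u_t>0$, $p_c\in\gamma_c$ and $p_e\in\gamma_e$. It is *regular* if it stays in

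$$
X_D:=\{x:\ p_c\in U_c,\ p_e\in U_e,\ u_t>0,\ t_c\cdot h\ne0,\ t_e\cdot n\neq0\}.
$$

A *lap* is a periodic flight on which $\dot p_c$ never vanishes. Its least period is the *lap time*. Since (1) is reversible, a lap can be flown in either direction. When counting, we identify laps that differ by a shift or a reversal of time.

Along a lap, $n$ and $E:=\dot s^2/2$ are functions of $s$. We call $E$ the *profile* and $n$ the *pairing*. In general, a pairing is a smooth unit vector field $n(s)$ with $\sigma_c+rn\in\gamma_e$ that has a multiple of the length of $\gamma_c$ as a period. We denote the least such multiple by $L$. Pairings depend only on the paths and on $r$.

Our counting results use the following condition, which holds whenever the plan view of $\gamma_c$ has a point of nonzero curvature.

**Assumption 1.** $\det(T,K,e_3)\neq0$ at some point of $\gamma_c$.

**Problem 1.** Determine when regular laps exist, how many there are, and which of them can be stabilized by a feedback that keeps both paths invariant.

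## IV. Normal Form of the Locked Aerial Manipulator

We keep only the four transverse outputs of [1], namely $\alpha_c:=\varphi_c(p_c)$ and $\alpha_e:=\varphi_e(p_e)$. Let $D$ be their decoupling matrix.

**Proposition 1.** *On $X_D$, the output $(\alpha_c,\alpha_e)$ has vector relative degree $\{4,4,2,2\}$, and*

$$
\det D=\frac{u_t\,r^2\sin\theta\,(t_c\cdot h)(t_e\cdot n)}{m^2\det J}. \tag{3}
$$

*Proof.* The input first appears in $p_c^{(4)}$ and $\ddot p_e$, through the terms

$$
j:=\frac{u_db+u_t(R\dot\omega)\times b}{m}\qquad\text{and}\qquad r(R\dot\omega)\times n .
$$

The affine map $u\mapsto(j,\dot\omega_3)$ has determinant $u_t^2/(m^3\det J)$, and $R\dot\omega=(m/u_t)\,b\times j+\dot\omega_3b$.

Let $S_c,S_e$ be the Jacobians of $\varphi_c,\varphi_e$, and choose $j_1,j_2$ with $S_c[j_1\ j_2]=I_2$. The basis $(j_1,j_2,t_c)$ has determinant one. With $j$ expressed in this basis, the input matrix is block lower triangular. Its diagonal blocks are $I_2$ and

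$$
r\,S_e\big[\,(m/u_t)(b\times t_c)\times n\quad\ b\times n\,\big].
$$

For all vectors $X,Y$ we have $\det(S_e[X\ Y])=t_e\cdot(X\times Y)$ and $(X\times n)\times(Y\times n)=\det(X,Y,n)\,n$. Moreover,

$$
\det(b\times t_c,b,n)=t_c\cdot(n-\cos\theta\,b)=\sin\theta\;t_c\cdot h .
$$

The second block thus has determinant $(mr^2/u_t)\sin\theta\,(t_c\cdot h)(t_e\cdot n)$, and (3) follows. ∎

Let $z:=(\alpha_c,\dots,L_F^3\alpha_c,\alpha_e,L_F\alpha_e)\in\mathbb R^{12}$. It is a submersion on $X_D$, so the dual path-following manifold $\mathcal P:=\{x\in X_D:z=0\}$ is a surface. Consider the TFL controller

$$
u=D^{-1}\big(v(z)-(L_F^4\alpha_c,\,L_F^2\alpha_e)\big), \tag{4}
$$

where $v$ is a linear feedback that stabilizes the four integrator chains. Then $\dot z=\Lambda z$ on $X_D$, with $\Lambda$ Hurwitz. This controller contains no speed reference.

Since $D$ is invertible, only one input keeps $z=0$. Hence the closed-loop solutions in $\mathcal P$ are exactly the regular flights. We now describe them.

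**Lemma 2.** *Let $p_c(t)\in\gamma_c$ and $p_e(t)\in\gamma_e$ be smooth, and set $n:=(p_e-p_c)/r$ and $a:=\ddot p_c+ge_3$. These curves belong to a flight if and only if $\|n\|=1$, $a\ne0$ and $n\cdot a=\cos\theta\,\|a\|$. The flight is then unique.*

*Proof.* Necessity follows from $ma=u_tb$ and (2). Conversely, we must take $u_t=m\|a\|$, $b=a/\|a\|$ and $h=(n-\cos\theta\,b)/\sin\theta$. The vectors $b$ and $h$ are orthonormal, so $R=[h\ \ b\times h\ \ b]$ is a rotation. The last two equations of (1) then define $\omega$ and $\tau$. ∎

The profiles of laps on a pairing are therefore the smooth positive functions $E$, periodic with period a multiple of $L$, that satisfy

$$
n\cdot a=\cos\theta\,\|a\|,\qquad a=E'T+2EK+ge_3\neq0. \tag{5}
$$

Neither the mass nor the inertia appears in (5).

**Proposition 3.** *The pair $(s,\dot s)$ gives local coordinates at every point of $\mathcal P$. In them, the internal dynamics are $\ddot s=f(s,\dot s^2/2)$ for a smooth function $f(s,E)$ with*

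$$
\frac{\partial f}{\partial E}=-2\,\frac{K\cdot h}{T\cdot h}. \tag{6}
$$

*Proof.* Fix $x\in\mathcal P$. Since $t_e\cdot n\ne0$, the equation $\|p_e-\sigma_c(s)\|=r$ locally determines $p_e\in\gamma_e$, and hence $n$, as a smooth function of $s$.

With $a=\ddot sT+2EK+ge_3$, the derivatives of $n\cdot a-\cos\theta\|a\|$ with respect to $\ddot s$ and $E$ are $\sin\theta\,T\cdot h\neq0$ and $2\sin\theta\,K\cdot h$. The implicit function theorem gives $f$ and (6).

By Lemma 2, each nearby solution of $\ddot s=f$ defines a regular flight, whose state is a smooth function of $(s,\dot s)$. The image of this map contains $x$. The map has a smooth left inverse, so it is an immersion into the surface $\mathcal P$ and thus a local diffeomorphism. ∎

For comparison, suppose that $k$ joints of the model in [1] are left free. Let $J_\rho\in\mathbb R^{3\times k}$ be the Jacobian of $\rho$ in the free joint angles $\vartheta$. As in [1], let $\beta_c$ be the coordinate along $\gamma_c$ and $\psi$ the yaw.

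**Proposition 4.** *Consider a state with both points on their paths and $u_t>0$. The extended model is locally feedback linearizable, without internal dynamics, in each of the following cases:*

1. *$k=1$, the output is $(\alpha_c,\beta_c,\alpha_e)$, and $\det[R^\top t_e\ \ e_3\times\rho\ \ J_\rho]\ne0$;*
2. *$k=2$, the output is $(\alpha_c,\beta_c,\alpha_e,\psi)$, roll and pitch lie in $(-\pi/2,\pi/2)$, and $\det[R^\top t_e\ \ J_\rho]\neq0$.*

*Proof.* The inertia matrix is invertible, so we may take $(u_d,\dot\omega,\ddot\vartheta)$ as the input. Consider a vector in the kernel of the decoupling matrix. The rows of $(\alpha_c,\beta_c)$ give $j=0$, so $u_d=\dot\omega_1=\dot\omega_2=0$. For $k=2$, the yaw row then gives $\dot\omega_3=0$. The rows of $\alpha_e$ say that $\dot\omega_3\,e_3\times\rho+J_\rho\ddot\vartheta$ is parallel to $R^\top t_e$, so the determinant condition makes the vector zero. The relative degrees sum to $14+2k$, which is the state dimension. ∎

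From here on all joints are locked.

## V. Laps of the Closed Loop

### A. Path Invariance and Stability

Define the *exponent* of a regular lap by

$$
\lambda:=-2\oint\frac{\sigma_c''\cdot h}{\sigma_c'\cdot h}\,ds, \tag{7}
$$

where the integral runs over one lap in the direction of increasing $s$. Any regular parameter with the same orientation may replace $s$, because the change adds the derivative of a periodic function to the integrand.

**Theorem 5.** *Consider a regular lap with $\lambda\ne0$. Flown with $\lambda\dot s<0$, it is an exponentially orbitally stable solution of the 14-dimensional closed loop under (4). Flown with $\lambda\dot s>0$, it is unstable under every locally Lipschitz state feedback that leaves $\mathcal P$ invariant.*

*Proof.* Near the lap, motions in $\mathcal P$ satisfy $E'=f(s,E)$. By (6), the nontrivial multiplier within $\mathcal P$ is $e^{\lambda}$ if $\dot s>0$ and $e^{-\lambda}$ if $\dot s<0$.

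Let $t_L$ be the lap time and $M$ the monodromy matrix under (4). Differentiating $z(x(t_L))=e^{\Lambda t_L}z(x(0))$ gives $dz\,M=e^{\Lambda t_L}dz$. The map $dz$ is onto and its kernel is the tangent plane of $\mathcal P$. The other twelve multipliers are therefore the eigenvalues of $e^{\Lambda t_L}$, which proves the first claim.

Every feedback that leaves $\mathcal P$ invariant agrees with (4) on $\mathcal P$. For $\lambda\dot s>0$, the lap is already unstable within $\mathcal P$. ∎

### B. Number of Laps

Label two laps on the same pairing by 1 and 2, allowing different tool angles. Set

$$
w:=E_2-E_1,\qquad Q:=\|a_2\|\,(\cos\theta_2-\cos\theta_1\;b_1\cdot b_2).
$$

By (5), $a_2-a_1=w'T+2wK$. Take the inner product with $\sin\theta_1\,h_1=n-\cos\theta_1\,b_1$, which is orthogonal to $a_1$. This gives the exact identity

$$
\sin\theta_1\,\big[(T\cdot h_1)\,w'+2(K\cdot h_1)\,w\big]=Q. \tag{8}
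$$

Neither lap needs to be regular for (8) to hold.

**Lemma 6.** *Suppose that lap 1 is regular and that $Q\ge0$ everywhere or $Q\le0$ everywhere.*

1. *If $Q\not\equiv0$, then $\lambda_1\ne0$, and $-\lambda_1(T\cdot h_1)\,w$ is nowhere zero and has the sign of $Q$.*
2. *If $Q\equiv0$, then either $w\equiv0$, or $w$ is nowhere zero and $\lambda_1=0$.*

*Proof.* Let $\mu(s):=\exp\int_0^s2(K\cdot h_1)/(T\cdot h_1)$. Let $P$ be a common period in $s$ of the two laps, consisting of $k$ periods of lap 1. Then $\mu(s+P)=e^{-k\lambda_1}\mu(s)$. Integrating (8) with the factor $\mu$ gives, for every $s$,

$$
(e^{-k\lambda_1}-1)\,\mu(s)\,w(s)=\int_s^{s+P}\frac{\mu\,Q}{\sin\theta_1\;T\cdot h_1}.
$$

The denominator has constant sign, and both claims follow. ∎

For equal tool angles,

$$
Q=\tfrac12\cos\theta\,\|a_2\|\,\|b_1-b_2\|^2, \tag{9}
$$

so the sign hypothesis always holds. In particular, take $E_2=E_1(\cdot+L)$. Then $w$ has mean zero, so $w\equiv0$. Thus *every regular profile is $L$-periodic*.

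We can now bound the number of laps.

**Theorem 7.** *Let Assumption 1 hold and fix $\theta\ne\pi/2$.*

1. *Each pairing carries at most two regular laps.*
2. *If it carries two, then one is faster at every point, both have $\lambda\neq0$, and the pairing carries no other lap, regular or not.*
3. *If the sphere of radius $r$ about some point of $\gamma_c$ meets $\gamma_e$ in $N$ points, there are at most $2N$ regular laps in total.*

*Proof.* Let lap 1 be regular and let lap 2 be any other lap on its pairing. By Lemma 6, $w$ is nowhere zero.

At the point given by Assumption 1, both $a_1$ and $a_2$ have the same nonzero inner product $g\det(T,K,e_3)$ with $T\times K$. If $b_1=b_2$ there, then $a_1=a_2$, so $w'T+2wK=0$. This forces $w=0$ because $T$ and $K$ are independent. Hence $b_1\ne b_2$ at that point, and $Q\not\equiv0$ by (9).

Lemma 6 now shows that $\lambda_1\ne0$ and that $w$ has the sign of $-\lambda_1\cos\theta\,(T\cdot h_1)$. This sign does not depend on lap 2. A regular profile therefore lies strictly above all other profiles or strictly below all of them. At most one profile does each, which proves item 1.

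Suppose that $E_1<E_2$ are regular and that $E_3$ is a third profile. Then $E_1<E_3<E_2$, and lap 3 is not regular. The condition $t_e\cdot n\ne0$ depends only on the pairing, so $T\cdot h_3=0$ at some point. There, (8) and (9) give

$$
2\sin\theta\,(K\cdot h_3)(E_i-E_3)=\tfrac12\cos\theta\,\|a_i\|\,\|b_3-b_i\|^2,\qquad i=1,2 .
$$

The two differences $E_i-E_3$ have opposite signs, while the right-hand sides cannot. Hence $K\cdot h_3=0$ and $b_3=b_1$ at this point. By (2), $h_3=h_1$ there, contradicting $T\cdot h_1\ne0$. This proves item 2.

Finally, every lap passes through the center of the sphere in item 3, with $p_e$ at one of the $N$ points. Two pairings with $t_e\cdot n\ne0$ that agree at one value of $s$ agree everywhere, by the implicit function theorem. So at most $N$ pairings need to be counted. ∎

For $\theta=\pi/2$ we have $Q\equiv0$. In that case Lemma 6 shows that a regular lap with $\lambda\neq0$ is the only lap on its pairing.

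### C. Existence for Given Paths

We now fix both paths and the tool length, and choose the tool angle before the flight. The thrust required by (5) can vanish only on the *free-fall set*

$$
Z:=\{(s,E)\in[0,L)\times(0,\infty):\ T\times(2EK+ge_3)=0\}.
$$

Every point of $Z$ has $\det(T,K,e_3)=0$, and each $s$ with $T$ not vertical contributes at most one point. The set is empty if $\gamma_c$ is horizontal or if $\det(T,K,e_3)$ never vanishes.

**Theorem 8.** *Consider a pairing with $T\cdot n>1/\sqrt2$ everywhere.*

1. *Every lap on it, with any tool angle, is regular.*
2. *For each $t_L>0$, at most one pair of a tool angle and a lap on this pairing has lap time $t_L$. Exactly one does for all but at most $\operatorname{card}Z$ values of $t_L$.*
3. *If Assumption 1 holds and $\int_0^L(K\cdot n)/(T\cdot n)\,ds\ne0$, then at most two of these laps have $\lambda=0$.*

*Proof.* Let $c_0:=\max\|n-(T\cdot n)T\|$. The hypothesis gives $\delta:=\min T\cdot n-c_0>0$. We use throughout that

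$$
T\cdot a=(E+g\,e_3\cdot\sigma_c)'. \tag{10}
$$

*Regularity.* On any lap, (10) vanishes somewhere. There $b\perp T$, so $|\cos\theta|=|n\cdot b|\le c_0$. Hence $\sin\theta\;T\cdot h=T\cdot n-\cos\theta\;T\cdot b\ge\delta$ everywhere. The vector $(\sigma_c+rn)'$ is tangent to $\gamma_e$ and has inner product $T\cdot n>0$ with $n$, so $t_e\cdot n\neq0$. This proves item 1.

*Periodic solutions.* For $|c|\le c_0$ and any real $E$, consider $n\cdot a-c\|a\|$ with $a=yT+2EK+ge_3$. This function increases in $y$ with slope at least $\delta$, is nonincreasing in $c$, and is uniformly Lipschitz in $E$. It therefore has a unique root $y=f(s,E,c)$. The root is locally Lipschitz, nondecreasing in $c$, and Lipschitz in $E$ with a uniform constant $C$. Solutions of $E'=f(s,E,c)$ thus exist for all $s$ and depend continuously on $E(0)$ and $c$.

Since $|n\cdot a-(T\cdot n)(T\cdot a)|\le c_0\|a\|$, solutions have $T\cdot a\ge0$ when $c=c_0$ and $T\cdot a\le0$ when $c=-c_0$. By (10), $E(L)\geq E(0)$ in the first case and $E(L)\le E(0)$ in the second. For each $\xi\in\mathbb R$, some $c$ therefore gives an $L$-periodic solution $E^\xi$ with $E^\xi(0)=\xi$.

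*Ordering.* Let $E_1,E_2$ be $L$-periodic solutions with parameters $c_1\le c_2$. Their difference $w=E_2-E_1$ satisfies $w'\ge-C|w|$. If $w(s_0)=0$, then $w\ge0$ to the right of $s_0$ and $w\le0$ to the left. Periodicity gives $w\equiv0$.

Thus $E^\xi$ is unique and increases strictly with $\xi$ at every $s$. It is also continuous in $\xi$, uniformly in $s$. Indeed, along a convergent sequence of initial values, every subsequential limit of the parameters $c$ yields a periodic solution with the limiting initial value, and that solution is unique.

*Lap times.* The function $\xi\mapsto\min E^\xi$ is continuous, strictly increasing and at most $\xi$. Gronwall's inequality gives $|\xi|\le C_1(1+|\min E^\xi|)$ for a constant $C_1$, so this function tends to infinity with $\xi$. Let $\xi_*$ be its zero. On $(\xi_*,\infty)$,

$$
t_L(\xi):=\int_0^L(2E^\xi)^{-1/2}\,ds
$$

is continuous and strictly decreasing, and it tends to zero at infinity.

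The function $E^{\xi_*}$ is nonnegative, has a Lipschitz derivative and vanishes at some $s_0$. Hence $E^{\xi_*}(s)=O((s-s_0)^2)$, and monotone convergence gives $t_L(\xi)\to\infty$ as $\xi\downarrow\xi_*$. So $t_L$ is a bijection onto $(0,\infty)$.

If $\xi>\xi_*$ and the graph of $E^\xi$ avoids $Z$, then $a\ne0$ along it. The implicit function theorem makes $E^\xi$ smooth, and Lemma 2 gives a lap with $\cos\theta=c$. The graphs are disjoint, so at most $\operatorname{card}Z$ of them meet $Z$. Conversely, every lap is regular and has $|\cos\theta|\le c_0$, so its profile is one of the $E^\xi$. The profile determines $\theta$ through (5). This proves item 2.

*Exponents.* If $\theta=\pi/2$, then $h=n$, and $\lambda\ne0$ by hypothesis. If three laps had $\lambda=0$, two of them would therefore have nonzero cosines of the same sign, say with $|\cos\theta_1|\le|\cos\theta_2|$. Then $Q$ does not change sign, so $\lambda_1=0$ forces $Q\equiv0$ by Lemma 6. This gives $\theta_1=\theta_2$, contradicting item 2 of Theorem 7. ∎

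Together with Theorem 5, this shows that the mounting angle of the tool can take the place of the speed reference.

### D. Design of the Vehicle Path

After a joint fault, the tool angle and the end-effector path are given, but the vehicle path can be replanned. Suppose that $\gamma_e$ has no vertical tangent, and parameterize it by the arc length $\ell$ of its plan view. Then $\sigma_e'=H+\zeta e_3$, where $H$ is a horizontal unit vector and $\zeta$ is the slope. Let $\kappa:=\|H'\|$ be the curvature of the plan view, and let $d:=r\sin\theta$ be the overhang of the tool.

**Assumption 2.** $\sin\theta+\zeta\cos\theta>0$ everywhere, and the closed curve $\sigma_e-dH$ has no self-intersection.

The first condition holds if $|\zeta|<|\tan\theta|$. The second holds if $d$ is small. It also holds if the plan view is a simple strictly convex curve, whose backward tangent rays are disjoint.

Given a smooth periodic speed shape $V(\ell)>0$ and $\varepsilon>0$, define

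$$
q:=\frac{VV'+d\kappa^2V^2}{g},\qquad n_\varepsilon:=\cos(\theta+\varepsilon^2q)\,e_3+\sin(\theta+\varepsilon^2q)\,H,\qquad\sigma_\varepsilon:=\sigma_e-rn_\varepsilon .
$$

**Theorem 9.** *Under Assumption 2, the following hold for all sufficiently small $\varepsilon>0$. The curve $\sigma_\varepsilon$ is embedded. With it as the vehicle path, there is a regular lap with*

$$
\dot\ell=\varepsilon V(\ell)\,\big(1+O(\varepsilon^2)\big),\qquad\lambda=-2d\oint\kappa^2\,d\ell+O(\varepsilon^2). \tag{11}
$$

*This lap is exponentially orbitally stable under (4). If hovering satisfies given tilt, thrust and moment bounds strictly, then every closed-loop solution starting sufficiently near the lap exists and satisfies them for all $t\ge0$.*

*Proof.* At $\varepsilon=0$ the curve is a translate of $\sigma_e-dH$. Since $H'\cdot H=0$ and $H''\cdot H=-\kappa^2$,

$$
\sigma_0'\cdot H=1,\qquad\sigma_0''\cdot H=d\kappa^2. \tag{12}
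$$

Thus $\sigma_0$ is an embedding, and so is $\sigma_\varepsilon$ for small $\varepsilon$.

Write $\dot\ell^2/2=\varepsilon^2W(\ell)$. Then $a=ge_3+\varepsilon^2(W'\sigma_\varepsilon'+2W\sigma_\varepsilon'')$. For bounded $(W,W')$, the expression $n_\varepsilon\cdot a-\cos\theta\|a\|$ is smooth in $(\ell,W,W',\varepsilon^2)$ and vanishes at $\varepsilon=0$. Its quotient by $\varepsilon^2$ is therefore smooth. Expanding and using (12) gives

$$
\varepsilon^{-2}\big(n_\varepsilon\cdot a-\cos\theta\|a\|\big)=\sin\theta\,\big(W'+2d\kappa^2W-gq\big)+O(\varepsilon^2).
$$

Setting this to zero and solving for $W'$ yields a smooth perturbation of $W'=-2d\kappa^2W+gq$.

The unperturbed equation has the periodic solution $V^2/2$. Its multiplier $\exp(-2d\oint\kappa^2)$ is less than one, because a closed plan view is not straight. The implicit function theorem, applied to the return map, gives a periodic solution $W=V^2/2+O(\varepsilon^2)$ that is smooth in $(\ell,\varepsilon^2)$. By Lemma 2 it defines a lap.

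On this lap $b=e_3+O(\varepsilon^2)$ and $h=H+O(\varepsilon^2)$. It is regular for small $\varepsilon$, since $\sigma_0'\cdot H=1$ and $\sigma_e'\cdot n_0=\sin\theta+\zeta\cos\theta>0$. Equations (7) and (12) give the exponent, and Theorem 5 gives stability.

Finally, $\omega=O(\varepsilon)$, $\dot\omega=O(\varepsilon^2)$ and $u_t=mg+O(\varepsilon^2)$. By (1), the tilt, thrust and moment tend uniformly to their hover values. The bounds thus hold strictly on the lap, and by continuity of (4) on a neighborhood of it with compact closure in $X_D$. Orbital stability keeps nearby solutions in that neighborhood. ∎

The stable direction here is the one in which the tool leads. The all-time guarantee in [1] assumes that a quadratic program remains feasible along the solution. Theorem 9 needs no hypothesis along the solution, but its guarantee is local to the lap.

## VI. Examples

The following examples are worked analytically.

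**Sharpness.** Let $\gamma_c$ be a horizontal circle of radius $\varrho$ with inward normal $\nu$. Take

$$
n=T/\sqrt2-\nu/2-e_3/2,\qquad\cos\theta=-7/10,
$$

and let $\gamma_e$ be the coaxial circle traced by $\sigma_c+rn$. The constant speeds with $\dot s^2=3g\varrho/4$ and $\dot s^2=4g\varrho/3$ give $b=(3\nu+4e_3)/5$ and $b=(4\nu+3e_3)/5$. Both satisfy (5) and are regular.

By (7), their exponents are $8\sqrt2\pi/25$ and $-6\sqrt2\pi/25$. The slow lap is stable with the tool trailing, and the fast lap with the tool leading. Changing the sign of the $T$ component of $n$ gives two more laps on the same circles. Here $N=2$, so both bounds of Theorem 7 are attained.

**Regularity is needed.** On the same vehicle path, take $r<\varrho$, $n=(4\nu+3e_3)/5$ and $\cos\theta=8/(5\sqrt3)$, with $\gamma_e$ again traced by $\sigma_c+rn$. For any phase $\chi$, let

$$
Y:=\sqrt{11}\cos(s/\varrho-\chi),\qquad E:=g\varrho\,(9+2Y)/8>0.
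$$

Then $n\cdot a=\tfrac25g(6+Y)$ and $\|a\|=\tfrac{\sqrt3}{4}g(6+Y)$, so (5) holds. Laps that are not regular can therefore form a continuum.

**The paths of [1].** Both paths simulated in [1] lie on a cylinder of radius $1.2$ m. Their slopes are at most $1/6$ for $\gamma_c$ and $0.3$ for $\gamma_e$, and their heights differ by at most $0.37$ m. Take a boom with $r=0.8$ m.

Any forward chord of this length has $|n\cdot e_3|\le0.4625$. Its plan view meets the circle at an angle whose sine is at most $1/3$. At either end, the component of $n$ along a path of slope $\zeta$ is thus at least

$$
\frac{0.835-0.4625\,|\zeta|}{\sqrt{1+\zeta^2}}.
$$

This is positive for $\gamma_e$, so the forward chord is unique and defines a pairing. It exceeds $0.74$ for $\gamma_c$, and $Z$ is empty. In the arc length of the plan view, the horizontal part of $\sigma_c''\cdot n$ exceeds $0.21$ m⁻¹, while the vertical part is below $0.13$ m⁻¹ in magnitude. The integral in item 3 of Theorem 8 is therefore positive.

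Hence these two paths can be flown with a rigid boom in every lap time, disregarding actuator limits, and each lap time needs exactly one tool angle on this pairing. All but at most two of these laps are exponentially stable in one direction.

If the vehicle path may be replanned, Theorem 9 applies to this $\gamma_e$ for any tool length, provided the tool is at least $17^\circ$ from the thrust axis. For an overhang of $0.2$ m, the multiplier tends to $e^{-2\pi/3}\approx0.12$ per lap as $\varepsilon\to0$.

## VII. Conclusion

Away from an explicit singular set, a quadrotor can keep its center of mass and a rigid tool on two paths, and the paths then govern its speed. Under the stated conditions, each pairing admits at most two regular laps, the tool angle selects the lap time, and a lap with nonzero exponent is stable in one direction only. Free joints add the ability to assign the speed and the heading by feedback.

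The results assume an exact model without drag, and the stability is local. We do not claim that the angle of 45° is optimal. Slow laps are sensitive, since a path change of order $\varepsilon^2$ sets a speed of order $\varepsilon$. Robustness, regions of attraction and flights through the singular set remain to be studied.

## References

[1] H. Tariq and A. Akhtar, "Dual path following for an aerial manipulator under state and input constraints via transverse feedback linearization," arXiv:2611.01442, 2026.

[2] C. Nielsen and M. Maggiore, "On local transverse feedback linearization," *SIAM J. Control Optim.*, vol. 47, 2008.

[3] A. Akhtar, S. L. Waslander and C. Nielsen, "Path following for a quadrotor using dynamic extension and transverse feedback linearization," in *Proc. IEEE CDC*, 2012.

[4] A. Roza and M. Maggiore, "Path following controller for a quadrotor helicopter," in *Proc. ACC*, 2012.

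[5] M. Al Lawati and A. Akhtar, "Path-following control of a quadrotor using quasi-static transverse feedback linearization," arXiv:2606.23218, 2026.

[6] H.-N. Nguyen, C. Ha and D. Lee, "Mechanics, control and internal dynamics of quadrotor tool operation," *Automatica*, vol. 61, 2015.

[7] A. Anahory Simoes, L. Colombo, J. Giribet and E. Stratoglou, "Virtual constraint for a quadrotor UAV enforcing a body-axis pointing direction," arXiv:2602.24268, 2026.

[8] L. Consolini and M. Maggiore, "Control of a bicycle using virtual holonomic constraints," *Automatica*, vol. 49, 2013; arXiv:1305.5794.

[9] A. Mohammadi, M. Maggiore and L. Consolini, "On the Lagrangian structure of reduced dynamics under virtual holonomic constraints," arXiv:1705.04428, 2017.

[10] D. Verscheure, B. Demeulenaere, J. Swevers, J. De Schutter and M. Diehl, "Time-optimal path tracking for robots: A convex optimization approach," *IEEE Trans. Autom. Control*, vol. 54, 2009.

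[11] J. Mawhin, "First order ordinary differential equations with several periodic solutions," *Z. Angew. Math. Phys.*, vol. 38, 1987.

[12] A. Isidori, *Nonlinear Control Systems*, 3rd ed. Springer, 1995.
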